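# On central placements of new vertices of arbitrary sizes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Weighted sum of distances, Square packing, Parameterized complexity, Twin-width

**Abstract.** We want to add $m$ new vertices to a set of placed vertices in the Manhattan plane, so that the weighted sum of distances, the spread, is minimized. Every vertex has a positive radius, and a new vertex must stay away from every other vertex by at least the sum of their radii. We study this problem with $m$ as the parameter. Our main theorem implies that packing $m$ axis-parallel squares of arbitrary sizes into a rectilinear polygon with holes is fixed-parameter tractable. It also yields a fixed-parameter approximation scheme for the spread, with arbitrary radii and no violation of any distance, provided that the weights between new vertices exceed the smallest positive weight only by a bounded factor. A second scheme allows arbitrary weights, provided that the radii of the new vertices have a bounded ratio. Unless FPT = W[1], no such scheme exists if both bounds are dropped, and no exact fixed-parameter algorithm exists even if both are kept.

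## 1. Introduction

Suppose that $n$ vertices of an edge-weighted clique have fixed positions in the plane, and that we have to choose positions for the other $m$ vertices. The aim is a small *spread*, which is the sum of the distances multiplied by their weights. Prescribed safety distances keep the vertices apart. Damaschke, Ekstedt and Salman [8] call this problem MinSpread. In their application, the vertices are machines in a factory, and the weights measure the traffic between them. For the Manhattan metric they prove NP-completeness, solve the case $m=1$ in $O(n^2)$ time, and propose to study the complexity parameterized by $m$.

This parameter describes the task of fitting a few new machines into a large existing layout. We concentrate on safety distances that arise because machines need space: every vertex has a radius, and the safety distance of two vertices is the sum of their radii. After a rotation, the vertices are then axis-parallel squares that must not overlap.

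One rectangular module can be placed optimally among $n$ others in $O(n\log n)$ time [3]. Katz, Kedem and Segal [12] place several equal facilities under distance constraints, with an exponent of $n$ that grows with their number. Adding $m$ unit disks to a packing of unit disks is fixed-parameter tractable [9]. Packing the maximum number of unit squares is NP-hard even in simple polygons [2]; see [15] for recent approximation schemes. The last three problems concern new objects of one size. A square of that size can be confined to a cell smaller than itself, where every obstacle becomes a disjunction of two inequalities, and such systems reduce to 2-SAT [6]. This reasoning fails for different sizes, because a small square may have many relevant positions along the border of a large square whose own position is still unknown. We are not aware of an earlier fixed-parameter algorithm for this situation.

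Our results are as follows. Let $L$ be the input length. Let $\lambda$ be the ratio of the largest to the smallest radius of a new vertex, and let $\omega\ge1$ bound the ratio of any weight between new vertices to the smallest positive weight.

Section 3 shows what cannot be expected unless FPT = W[1]. There is no exact fixed-parameter algorithm, even for $\lambda=\omega=1$. If the safety distances do not come from radii, there is no fixed-parameter constant-factor approximation. With radii, but with both $\lambda$ and $\omega$ unbounded, there is no fixed-parameter approximation scheme.

Section 4 contains the main theorem. It lets us decide in $f(m)L^{O(1)}$ time whether $m$ axis-parallel squares of arbitrary sizes fit into a rectilinear polygon with holes. The geometric core is that the positions of one square can be thinned out to a set of low combinatorial complexity, which still offers a position whenever the other squares leave one. The twin-width algorithms of [5] then apply.

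In Section 5 we compute feasible placements whose spread is within a factor $1+\varepsilon$ of the optimum, in time
$$f(m)\cdot(\min\{\omega,\lambda\}/\varepsilon)^{O(m)}\cdot L^{O(1)}.$$
Thus a bound on either ratio suffices. For instance, the radii may be arbitrary if all weights are 0 or 1, or if the new vertices have weights only to placed vertices. The function $f$ is very large, and we make no claim of practical efficiency.

## 2. Notation

An instance consists of these rational data:

- $P_1,\dots,P_n$: the placed vertices, with radii $\rho_i>0$.
- $Q_1,\dots,Q_m$: the unplaced vertices, with radii $\sigma_j>0$.
- $w_{ij}\ge0$: the weight of the pair $(P_i,Q_j)$.
- $u_{jk}\ge0$: the weight of the pair $(Q_j,Q_k)$.

Let $d$ be the Manhattan distance. A placement is *feasible* if $d(P_i,Q_j)\ge\rho_i+\sigma_j$ and $d(Q_j,Q_k)\ge\sigma_j+\sigma_k$ for all $i$ and all $j\ne k$. Its spread is
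$$\sum_{i,j}w_{ij}\,d(P_i,Q_j)+\sum_{j<k}u_{jk}\,d(Q_j,Q_k).$$

**MinSpread with radii**
*Given:* placed and unplaced vertices with radii and weights.
*Find:* a feasible placement of minimum spread.

We denote the minimum by OPT and the smallest positive weight by $\mu$. Then $\omega$ is the least number that is at least 1 and satisfies $u_{jk}\le\omega\mu$ for all $j,k$, and $\lambda=\max_j\sigma_j/\min_j\sigma_j$. The letter $f$ stands for various computable functions. An *approximation scheme* computes, for $0<\varepsilon\le1$, a feasible placement of spread at most $(1+\varepsilon)\mathrm{OPT}$ in $f(m,\varepsilon)L^{O(1)}$ time.

The map $(x,y)\mapsto(x+y,x-y)$ turns $d$ into the maximum distance. In these *rotated coordinates*, again called $x$ and $y$, each vertex is the center of an axis-parallel square whose side is twice its radius. The squares of the placed vertices are the *obstacles*. We use rotated coordinates from Theorem 3 on.

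The following problem is W[1]-hard with parameter $k$; see [7, Chapter 14].

**GridTiling**
*Given:* sets $\Gamma_{rc}\subseteq\{1,\dots,N\}^2$ for $1\le r,c\le k$.
*Find:* numbers $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k$ with $(\alpha_r,\beta_c)\in\Gamma_{rc}$ for all $r,c$.

## 3. Hardness results

The first two proofs borrow a device from [8]: placed vertices at the points of $(\mathbb Z+\frac12)^2$, with safety distance 1, leave only the integer points available. A further placed vertex at an integer point removes just that point.

**Theorem 1.** *MinSpread with radii is W[1]-hard with parameter $m$, even if all radii are equal and $\omega=1$.*

**Proof.** We reduce from GridTiling. All radii are $1/2$. For all $r,c$ we create an unplaced vertex and assign it the box $[cN+\frac12,cN+N+\frac12]\times[rN+\frac12,rN+N+\frac12]$. By the above device, we leave exactly the points $(cN+\beta,rN+\alpha)$ with $(\alpha,\beta)\in\Gamma_{rc}$ available in this box. Every available point outside the box has distance at least $1/2$ from it.

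The vertex gets weight $w=6Nk^2$ to each corner of its box. These weights cost $4Nw$ inside the box and at least $4Nw+2w$ outside.

For any two vertically adjacent boxes, we join their vertices with weight 2. We also add 1 to the weights between the upper vertex and its two upper corners, and between the lower vertex and its two lower corners. If both vertices are in their boxes, these terms sum to $6N$ plus twice the difference of their $x$-coordinates. Horizontally adjacent boxes are treated symmetrically.

Hence a tiling gives the spread $4Nwk^2+12Nk(k-1)$. Since $2w>12Nk(k-1)$, every feasible placement with at most this spread keeps all vertices in their boxes, and then it describes a tiling. □

**Proposition 2.** *Suppose that the safety distances need not come from radii. Unless FPT = W[1], the spread cannot be approximated within any constant factor in $f(m)L^{O(1)}$ time. This holds even if all $u_{jk}$ are 0 and all $w_{ij}$ are 0 or 1.*

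**Proof.** Selecting $m$ disjoint squares from a set of axis-parallel unit squares is W[1]-hard [13]. On each axis we may shorten empty stretches and replace the fractional parts by equidistant values in the same order. Thus it is W[1]-hard to select $m$ points with pairwise Manhattan distances at least $s$ from given integer points in $[0,\Delta]^2$, where $\Delta$ is polynomially bounded.

Let the safety distances be $s$ between unplaced vertices and 1 otherwise. Leave only the given points available in $[-M,M]^2$, and join every unplaced vertex with weight 1 to the vertex at $(\frac12,\frac12)$. If a selection exists, the optimum is at most $2m\Delta$. Otherwise it is at least $M-1$. It remains to choose $M$ as a large multiple of $m\Delta$. □

In the next proof, values are transmitted by pieces that push each other around a cycle. This idea is known from other packing reductions, e.g., [1].

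**Theorem 3.** *Unless FPT = W[1], MinSpread with radii has no approximation scheme when $\omega$ and $\lambda$ are both unrestricted.*

**Proof.** We reduce from GridTiling. Let $h=50k^2N$, and let $\Lambda$ be a large multiple of 100, to be fixed below. Every unplaced square gets a nominal position, and its deviation from that position is its *displacement*.

*Rings.* In this paragraph the unit of length is $\Lambda$. Let $H_r=(4k+20)r$. For all $r,c$ we mark an upper and a lower *junction* at $(20c,\,H_r\pm(2k+4-2c))$. A *node* is an unplaced square of side 2. Four nodes, named NW, NE, SW, SE, meet at every junction. The *left ring* and the *right ring* of column $c$ are the boundaries of
$$[20c-5,20c-1]\times[0,H_{k+1}]\quad\text{and}\quad[20c+1,20c+5]\times[-4,H_{k+1}+4].$$
The ring of row $r$ starts on the line $x=0$ and runs horizontally to the right. It enters every upper junction of the row through the center of NW and continues from the center of SE. It descends on the line $x=20k+20$ and returns to the left, entering every lower junction through NE and continuing from SW. It closes along $x=0$. We put further nodes on the four corners of every ring, and on the crossings of the row rings with the lines $x=20c\pm5$.

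*Junctions.* We return to ordinary units and take an upper junction $(r,c)$ as the origin. We shift its nodes slightly. The lower right corner of NW goes to $(-5N,0)$, and the upper right corner of SW goes to $(-3N,0)$. The common left corner of NE and SE goes to $(3N,hN+3N)$.

From unit obstacles we build the wall $[-3N,3N]\times[-\Lambda/10,\Lambda/10]$. For every $(\alpha,\beta)\in\Gamma_{rc}$, let $z=h(4N\beta+\alpha)$. We cut two notches with the vertical range $[z,z+3N]$ into the wall: one of depth $N+\alpha$ from the left, and one of depth $3N-\alpha$ from the right.

One unit obstacle at the outer vertical side of each node, $3\Lambda/4$ above its center, serves as a stop. The stops prevent NW and SW from moving left, NE from moving right, and SE from moving right by more than $N$. Finally, the junction gets two unplaced *tokens* of side $3N$, with the origin as their nominal position. A lower junction is the mirror image of all this in the vertical axis.

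Along every ring, we fill the gaps between consecutive nodes, except those within a junction, by sequences of touching unplaced squares. They are centered on the ring and have sides between $\Lambda/2$ and $\Lambda$. Altogether $m=O(k^3)$.

*Corners.* Consider the upper right node of a ring, with its upper right corner as the origin. We add the obstacles $[i,i+1]\times[-i-1,-i]$ for all integers $i$ with $|i|\le\Lambda/50$. A displacement $(x,y)$ of length at most $\Lambda/100$ must now satisfy $x+y\le0$, and the integer displacements $(t,-t)$ remain possible. The other three corners get rotated copies.

*Weights.* Let $M=O(k^2\Lambda)$ be twice the diameter of the construction so far. A vertex with nominal position $p$ gets weight 1 to four new unit obstacles centered at $p+(\pm M,\pm M)$. For a displacement of length $t$, these weights cost at least $4M+2t$, with equality if $t\le M$. The two tokens of a junction are joined with weight $\Lambda/(2000k^2N)$. We choose $\Lambda=\Theta(k^3hN^2)$ with $\Lambda\ge2400\,mhN^2$. The construction takes polynomial time.

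Suppose that a tiling exists. Move the squares of row ring $r$ clockwise by $\alpha_r$. Move the two rings of column $c$ such that their sides next to the walls rise by $4hN\beta_c$. A node on both a horizontal and a vertical part follows both movements. Put the tokens into the notches for $(\alpha_r,\beta_c)$, at distance $5N$ from each other. All displacements have length at most $6hN^2$, and objects that are not meant to interact are $\Omega(\Lambda)$ apart. So the placement is feasible, and its spread is at most $4Mm+\Lambda/100$.

Conversely, consider a feasible placement of spread at most $4Mm+\Lambda/50$. All displacements have length at most $\Lambda/100$, and the tokens of a junction have distance at most $40k^2N<h$. The displacement in clockwise direction cannot decrease from one square of a ring to the next touching square, nor at a corner. Hence it is constant on every left or right ring. Let $t$ and $t'$ be the upward displacements of the western and the eastern junction nodes of a column.

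In particular, no gap opens between NW and SW, or between NE and SE. The stops keep the corridors beside the wall narrower than a token, so each token sits in a notch. A notch has room for one token only. Since the tokens have distance less than $h$, they use the two notches of one pair $(\alpha,\beta)$.

Both tokens protrude from the wall. At an upper junction, the left token therefore lies above SW and the right token below NE, which means $t\le z\le t'+hN$. Moreover, NW has moved right by at most $\alpha$, and SE by at least $\alpha$. At a lower junction we get $t'\le z\le t+hN$, and the mirrored inequalities for $\alpha$.

Thus the clockwise displacement cannot decrease along a row ring either, and all junctions of a row use the same $\alpha$. In a column we have $|t-t'|\le hN$. Hence all its values $z$ differ by at most $2hN$, and its junctions use the same $\beta$. This is a tiling.

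An approximation scheme with a suitable $\varepsilon=\Theta(k^{-5})$ would therefore solve GridTiling in fixed-parameter time. □

## 4. Placing squares of arbitrary sizes among obstacles

### 4.1. The problem and its restriction to pixels

We put the weights aside and only ask that every square be close to a given target. Scale all data to integers. Every distance condition is a disjunction of integer bounds on coordinate differences, so rounding all coordinates down preserves feasibility. Hence we can work with *pixels*, the elements of $\mathbb Z^2$.

A *box* is a product of two finite intervals of integers, and its *sides* are their cardinalities. The set $O$ of obstacle pixels is given as a union of $n$ boxes. The $j$-th square has side $a_j$, and in *position* $q$ it occupies $q+\{0,\dots,a_j-1\}^2$. A *packing* assigns positions $q_j$ such that the squares are disjoint from each other and from $O$. We are also given square boxes $T_j$ of positions, the *targets*. By $3T_j$ we mean the concentric box with three times the side.

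When we discuss a single square, we omit its index. Its side is $a$, it occupies $S(q)$, and $F$ is the set of positions $q$ with $S(q)\cap O=\emptyset$. Given a packing of the other $m-1$ squares, a position $q\in F$ is *free* if $S(q)$ meets none of them. A set $A'\subseteq F$ *represents* $A\subseteq F$ if, for every packing of the other squares in which $A$ contains a free position, $A'$ contains one too. This relation is transitive and compatible with unions.

### 4.2. Preparations

We measure the complexity of a set $A\subseteq\mathbb Z^2$ by the mixed minors of [5]. The set is *mixed* on a box if membership in $A$ is, on this box, neither a function of $x$ alone nor a function of $y$ alone. A *$t$-minor* consists of disjoint intervals $I_1<\dots<I_t$ and $J_1<\dots<J_t$ such that $A$ is mixed on all $t^2$ products. We call $A$ *$t$-simple* if it has no $t$-minor.

For $t\ge3$, the *inner box* of a $t$-minor consists of the points strictly between $I_1$ and $I_t$ and strictly between $J_1$ and $J_t$. It contains a $(t-2)$-minor. The four extreme products contain points of $A$, which lie to the NW, NE, SW and SE of the entire inner box. We call them the *outer points*.

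For example, a box is 3-simple, and so is a band $b\le x-y\le b'$, since either set would contain the whole inner box.

Boxes form a *chain* if their projections on each axis are pairwise disjoint, and the two resulting orders are equal (an increasing chain) or opposite (a decreasing chain).

**Lemma 4.** *If the boxes $R_i$ form a chain and the sets $A_i\subseteq R_i$ are $t$-simple, then $\bigcup_iA_i$ is $(t+2)$-simple.*

**Proof.** Let the chain be increasing, and suppose that a $(t+2)$-minor exists. Its outer points in the NW and SE must belong to the same box $R_i$. Then $R_i$ contains the inner box, and $A_i$ has a $t$-minor. □

**Lemma 5.** *If both sides of a box $R$ are at most $a$, then $F\cap R$ is 3-simple.*

**Proof.** The inner box of a 3-minor lies in $R$ and contains a position $q\notin F$. An obstacle pixel in $S(q)$ forbids an $a\times a$ box of positions. This box contains $q$, hence also a corner of $R$, and hence one of the outer points. But the outer points are in $F$. □

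We use two theorems of Bonnet, Kim, Thomassé and Watrigant [5], which extend the method of [10]. First, suppose that the vertices of a graph are ordered such that the 1-entries of its adjacency matrix form a $t$-simple set. Then a contraction sequence whose width is bounded by a computable function of $t$ can be found in polynomial time. (This is their grid theorem, whose proof is constructive.) Second, given a contraction sequence, a first-order sentence can be decided in fixed-parameter time, the parameters being the width and the length of the sentence. In particular, we can find cliques in such graphs in fixed-parameter time. A similar application to constraint satisfaction appears in [11].

**Lemma 6.** *Let $A_1,\dots,A_m$ be $t$-simple sets, given as unions of boxes. Let integer upper and lower bounds on some differences $x_j-x_k$ and $y_j-y_k$ be given. In time $f(m,t)$ times a polynomial in the size of these data, we can find positions $(x_j,y_j)\in A_j$ that obey the bounds and make the squares pairwise disjoint, or report that none exist.*

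**Proof.** Assume $t\ge3$. Two squares are disjoint if and only if one of four bounds such as $x_j+a_j\le x_k$ holds. We try all choices of one such bound for every pair. Then only bounds on differences remain.

Suppose that a solution exists, and confine each position to a box of $A_j$ that contains it. We obtain a polytope defined by difference constraints. At a vertex of it, every coordinate is an end of a box side plus a signed sum of fewer than $m$ bounds. Hence it suffices to take the coordinates from a known set $X$, whose size is $f(m)$ times the number of boxes.

Form a graph with one copy of $X$ for each of the $2m$ coordinates. Join two values from different copies if they satisfy all constraints between these two coordinates. The solutions are the cliques of size $2m$.

Order the vertices copy by copy, and increasingly within each copy. Every block of the adjacency matrix is constant, or is a restriction of a band (possibly one-sided), of some $A_j$, or of its transpose. So every block is $t$-simple. Among $2m(t+1)$ disjoint intervals of vertices, fewer than $2m$ meet several copies, and thus some copy contains $t$ of them. Consequently the whole matrix is $2m(t+1)$-simple, and the quoted theorems apply. □

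### 4.3. Passing from one size to the next

The set $F$ itself need not be simple, so we have to represent it by simple sets. In this subsection we fix integers $D\ge a$ and $\ell\ge2mD$, and a box $R$ of positions with sides at most $\ell$. We assume that every other square is either *small*, with side at most $D$, or *large*, with side at least $4\ell$.

The *window* $W$ is obtained by extending $R$ by $\ell$ to the left and downwards, and by $2\ell$ to the right and upwards. It contains $S(q)$ for all $q$ within distance $\ell$ of $R$, and its sides are at most $4\ell$. Hence a large square that meets $W$ contains a corner of $W$. We assign it one such corner. Since the squares of a packing are disjoint, *every corner is assigned to at most one large square*.

Let $S(q)\subseteq W$. We say that $q$ is *exposed* to NW if the box spanned by the NW corner pixels of $S(q)$ and of $W$ contains no obstacle. The other corners are treated likewise. The *type* of $q$ is the set of corners to which it is exposed. Two facts follow directly.

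(E1) If $q$ is exposed to a corner, it remains so when it moves towards that corner in either coordinate.

(E2) If $S(q)$ meets the large square assigned to a corner, then $q$ is exposed to that corner.

**Lemma 7.** *The following sets, and their images under the symmetries of the setting, are 9-simple:*

*(a) the set of all $q\in F\cap R$ that are exposed to NW and SE;*

*(b) the set of all $q\in F\cap R$ that are exposed to NW and NE, and for which $S(q)$ meets a given column of pixels.*

**Proof.** Suppose that a 9-minor exists, with inner box $I\times J=[x_0,x_1]\times[y_0,y_1]$. Apply (E1) to the outer points. It shows that all positions of the inner box are exposed to both named corners. In case (b), their squares also meet the given column. So our set agrees with $F$ on the inner box, and $F$ has a 7-minor there.

(a) The exposure of $(x_1,y_0)$ to NW excludes obstacles $(x,y)\in W$ with $x\le x_1$ and $y\ge y_0+a-1$. The exposure of $(x_0,y_1)$ to SE excludes those with $x\ge x_0+a-1$ and $y\le y_1$. Hence an obstacle in $W$ with $x_0+a-1\le x\le x_1$ has $y_1<y<y_0+a-1$. Its row is met by $S(q)$ for every $q$ in the inner box.

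It follows that membership in $F$ does not depend on $y$ in the part $x_0+a-1\le x\le x_1-a+1$ of the inner box. Each of the seven $x$-intervals of the minor must therefore meet the first $a$ or the last $a$ integers of $I$. Four of them meet the same end zone, and three of these are contained in it. The same holds for the $y$-intervals. We get a 3-minor of $F$ in an $a\times a$ box, contrary to Lemma 5.

(b) Here $I$ has at most $a$ elements. The exposures of $(x_1,y_0)$ to NW and of $(x_0,y_0)$ to NE show that an obstacle in $W$ with $y\ge y_0+a-1$ has $x_1<x<x_0+a-1$. So membership in $F$ does not depend on $x$ in the part $y\ge y_0+a-1$ of the inner box. All seven $y$-intervals meet the first $a$ integers of $J$, and again Lemma 5 is contradicted. □

**Lemma 8.** *We can compute in polynomial time the following subsets of $F$, some of which may be empty, whose union represents $F\cap R$:*

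*(i) six 9-simple subsets of $R$;*

*(ii) for each of the vectors $v=(\pm2iD,0)$ and $v=(0,\pm2iD)$ with $1\le i\le m$, one set $G+v$, where $G\subseteq R$ is a box;*

*(iii) sets $F\cap R'$, where the boxes $R'\subseteq R$ have sides at most $2D$ and form at most $256m^3$ chains.*

**Proof.** Consider any packing of the other squares and a free position $q\in F\cap R$. We distinguish three cases. The sets that we keep will depend neither on the packing nor on $q$.

*Case 1: The type of $q$ contains two opposite corners.* We keep the two sets given by Lemma 7(a). One of them contains $q$.

*Case 2: The type of $q$ consists of two adjacent corners, and $S(q)$ lies between large squares assigned to them.* By symmetry, this means that the type is {NW, NE}, and $S(q)$ lies entirely to the right of the NW square and to the left of the NE square. Since $q$ is not exposed to SW, the window contains obstacles. Fix a topmost obstacle pixel $o$ in $W$.

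If $o$ is not below the top row of $S(q)$, then the two exposures force $S(q)$ to meet the column of $o$. We keep the corresponding set of Lemma 7(b), which contains $q$.

Otherwise $q$ belongs to the box $G$ of all positions in $R$ whose top row is above $o$. We keep the sets $G+(0,2iD)$ for $1\le i\le m$. Their squares lie in $W$ above all its obstacles, so these sets are contained in $F$. The $m$ positions $q+(0,2iD)$ avoid the NW and NE squares, as they use the same columns as $q$. By (E1) they are not exposed to SW or SE, so by (E2) they avoid all large squares. A small square forbids a box of positions of side less than $2D$, and hence at most one of these $m$ positions. Thus one of them is free.

*Case 3: Neither case applies.* We claim that there is a closed quadrant with apex $q$ in which all positions of $R$ with the type of $q$ avoid the large squares. By (E2), only squares assigned to corners in this type matter.

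If the type is empty, any quadrant will do. A square $S(q)$ that avoids the NW square lies to the right of it or below it, and this remains true when $q$ moves right or down. So for the type {NW} we take the SE quadrant. For the type {NW, NE}, since we are not in Case 2, one of the two large squares is absent or lies entirely above $S(q)$. If this is the NE square, we take the SE quadrant, and otherwise the SW quadrant. All other types are symmetric, and the claim follows.

Cut the plane into cells of side $2D$, and give them four colors according to the parities of their two indices. A small square forbids positions in at most one cell of each color. We treat each of the at most $16\cdot4\cdot4$ combinations of type, quadrant and color separately. Say the quadrant is NE. Let $U$ be the set of positions in $F\cap R$ of the given type, and consider only cells of the given color.

A position of $U$ is *dominated* if $m$ cells other than its own contain positions of $U$ that are at least as large in both coordinates. If our position $q$ is dominated, then one of these $m$ positions is free, and its quadrant is contained in that of $q$. By repeating this step we reach an undominated free position. For every cell with undominated positions, let $R'$ be their bounding box. We keep $F\cap R'$.

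A vertical line meets at most $m$ of these boxes. Otherwise the lowest of them has an undominated position on or to the left of the line, while $m$ higher cells have positions of $U$ on or to the right of it, a contradiction. Horizontal lines behave in the same way. Nor can $m+1$ of the boxes form an increasing chain, as the positions in the first one would be dominated.

By coloring two interval graphs, we split the boxes into $m^2$ classes with disjoint projections on both axes. Within a class, we group the boxes by the length of the longest increasing chain that ends in them. This gives at most $m^3$ decreasing chains.

It remains to check the time. The set $F\cap R$ and the exposures are constant on the boxes of a grid of $O(n)$ lines, so $U$ is a union of $O(n^2)$ boxes. In such a box, a position at distance at least $4mD$ from the right or the upper side is dominated. Thus only $O(m^2n^2)$ cells need inspection. Within a cell, domination is constant on every grid box. We test it by listing at most $m+1$ suitable cells from each box of $U$. □

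### 4.4. The algorithm

**Lemma 9.** *For a square with target $T$, we can compute in $f(m)L^{O(1)}$ time a family of $m^{O(m)}$ subsets of $F\cap3T$, each of them $(2m+9)$-simple, whose union represents $F\cap T$.*

**Proof.** We work in rounds, with a number $\ell$ and a collection of *active* boxes whose sides are at most $\ell$. Initially $\ell$ is the side of $T$, and only $T$ is active.

If $\ell\le a$, or if membership in $F$ does not depend on $x$ in an active box $R$, then we output the 3-simple set $F\cap R$ and drop $R$. Suppose that active boxes remain. Let $D$ be the largest of the numbers $a_1,\dots,a_m$ that is below $4\ell$. Note that $D\ge a$.

If $2mD\le\ell$, we apply Lemma 8 to every active box $R$, output the sets (i) and (ii), and replace $R$ by the chains (iii). Otherwise we regard $R$ itself as a chain. In both cases all boxes now have sides at most $2mD$.

Put $\ell'=\max\{1,\lfloor D/4\rfloor\}$ and cut every box into $O(m^2)$ numbered pieces with sides at most $\ell'$. Equally numbered pieces of the boxes of a chain form a chain again. So $R$ has been replaced by $O(m^5)$ chains, which we number. Their boxes are active in the next round, with $\ell'$ in the role of $\ell$.

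Since $\ell'=1$ or $4\ell'\le D$, either the process ends or the next value of $D$ is smaller. Hence there are at most $m$ rounds of replacement. By transitivity, the output sets together represent $F\cap T$. Each of them is a subset of $T$, translated by at most the side of $T$. So it lies in $3T$.

Label each active box with the sequence of chain numbers that led to it from $T$. Label each output set with the label of its box and with its place among the $O(m)$ possible outputs of that box. There are $m^{O(m)}$ labels. Our family consists of the unions of equally labeled sets. Such sets have been translated by the same vector, because $D$ depends only on the round. Without this translation, they are 9-simple subsets of their boxes. Applying Lemma 4 once for every round shows that their union is $(2m+9)$-simple.

Finally, active boxes with the same label have disjoint $x$-projections. At most $2n$ pairs of consecutive columns of $F$ differ from each other. Hence all but $2n$ boxes of each label are dropped at once, and Lemma 8 is applied only $m^{O(m)}n$ times. □

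**Theorem 10.** *Let obstacles, $m$ axis-parallel squares of arbitrary sizes, and square targets $T_1,\dots,T_m$ be given. In $f(m)L^{O(1)}$ time we can either find a packing with $q_j\in3T_j$ for all $j$, or conclude that no packing has $q_j\in T_j$ for all $j$.*

**Proof.** Apply Lemma 9 to every square. For each of the $m^{O(m^2)}$ ways to select one set from every family, run the algorithm of Lemma 6. Any solution is a packing with $q_j\in3T_j$.

Conversely, suppose that a packing with $q_j\in T_j$ exists. For $j=1,\dots,m$ in turn, the position $q_j$ is free with respect to the current positions of the other squares. Hence we can exchange it for a free position from a set of the $j$-th family. In the end we have a solution for one of the selections. □

**Corollary 11.** *Whether $m$ given axis-parallel squares can be packed into a rectilinear polygon with holes, all data being rational, is decidable in $f(m)L^{O(1)}$ time.*

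**Proof.** Let every target be a square $T$ that contains the polygon. As obstacles take all pixels outside the polygon, within a box that contains every square positioned in $3T$. □

## 5. Approximating the spread

Let $w_j=\sum_iw_{ij}$, and consider the graph on the unplaced vertices whose edges are the pairs with $u_{jk}>0$. A component in which all $w_j$ vanish can be placed far away from everything else. We solve it exactly, by one linear program for every choice of separating inequalities. From now on we assume that no such component exists.

The radii are positive, so OPT lies between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$. We try all powers of two in this range, and may thus assume a number $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. Both algorithms return the best feasible placement found in any trial.

For $w_j>0$, let $c_j$ be a coordinatewise weighted median of the placed vertices with the weights $w_{ij}$. In each coordinate, at least half of the weight lies at or beyond the median, as seen from $Q_j$. Hence an optimal placement satisfies
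$$d(Q_j,c_j)\le 2B/w_j.\tag{1}$$

**Theorem 12.** *For arbitrary positive radii, a feasible placement of spread at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in $f(m)(\omega/\varepsilon)^{O(m)}L^{O(1)}$ time.*

**Proof.** Let $\Omega_j=w_j+\sum_ku_{jk}$. We claim that the optimal $Q_j$ is within distance $6m\omega B/\Omega_j$ of some median. If $w_j\ge\Omega_j/2$, this follows from (1). Otherwise $\Omega_j\le2m\omega\mu$. A path of positive weights, and thus of length at most $B/\mu$, leads from $Q_j$ to some $Q_k$ with $w_k\ge\mu$. By (1) we get $d(Q_j,c_k)\le3B/\mu\le6m\omega B/\Omega_j$.

Cover these neighborhoods of the medians by $O(m^5\omega^2/\varepsilon^2)$ squares of side $\tau_j=\varepsilon B/(6m\Omega_j)$. Try all choices of one such square as the target of each $Q_j$, scale to integers, and apply Theorem 10. When the targets contain the optimal placement, we obtain a feasible placement in which every $Q_j$ deviates from it by at most $3\tau_j$. The spread grows by at most $\sum_j3\tau_j\Omega_j=\varepsilon B/2\le\varepsilon\,\mathrm{OPT}$. □

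For large $\omega$, a group of vertices may be tightly joined although its location is only vaguely determined. Theorem 3 exploits such groups when they are much smaller than other vertices. If the sizes are comparable, we can keep the groups apart by color coding [4].

**Theorem 13.** *For arbitrary non-negative weights, a feasible placement of spread at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in $f(m)(\lambda/\varepsilon)^{O(m)}L^{O(1)}$ time.*

**Proof.** Let $g$ and $\lambda g$ be the smallest and the largest side of an unplaced square. Add an auxiliary point $Q_0$, fixed at the origin and without safety distances, and put $u_{0j}=w_j$. Let $\gamma=\varepsilon/(6m^3)$.

Fix an optimal placement. A pair of indices gets the *tolerance* $\tau_{jk}=\gamma B/u_{jk}$, which is infinite for weight 0. If $j,k\ge1$ and $d(Q_j,Q_k)<5\lambda g$, we replace it by $\min\{\tau_{jk},g\}$. Take a minimum spanning tree on $\{0,\dots,m\}$ with respect to the tolerances. Its tolerances are finite, and the tree path between any $j$ and $k$ uses only tolerances of at most $\tau_{jk}$.

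For every tree edge, let $K_{jk}$ be a square of the grid with mesh $\tau_{jk}$ that contains $Q_j-Q_k$. This vector has length at most $\tau_{jk}/\gamma$ or at most $5\lambda\tau_{jk}$, except for $k=0$, where it is within $2\tau_{0j}/\gamma$ of $c_j$ by (1). So we can try all $f(m)(\lambda/\varepsilon)^{O(m)}$ possibilities for the tree, its tolerances and these squares. We analyze the correct trial.

It suffices to find a feasible placement with $Q_j-Q_k\in5K_{jk}$ on all tree edges, where $5K_{jk}$ is the concentric enlargement by the factor 5. Indeed, for every pair the vector $Q_j-Q_k$ then differs from the optimal one by at most $3m\tau_{jk}$. The spread grows by at most $3m^3\gamma B\le\varepsilon\,\mathrm{OPT}$.

Deleting the edges of tolerance above $g$ splits the tree into *groups*. The optimal placement is feasible, satisfies $Q_j-Q_k\in K_{jk}$ on the tree, and keeps unplaced vertices of different groups at distance at least $5\lambda g$. For each distance condition, fix one coordinate inequality that witnesses it. We get a polytope defined by difference constraints, and any vertex of it is a placement $Q'$ with the same three properties. As in Lemma 6, the coordinates of $Q'$ come from a known set of $f(m)n$ numbers.

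Scale to integers and cut the plane into cells of side $g$. The cell of one vertex leaves $O(m^2)$ possible cells for every other vertex of its group. Thus each group has $f(m)n^2$ candidate tuples of cells. For each tuple we use Lemmas 5 and 6 to search for a feasible placement of the group alone, in these cells, with $Q_j-Q_k\in K_{jk}$ on its tree edges. (An edge to $Q_0$ merely shrinks a cell to a smaller box.) We store one such placement if it exists.

Replace every group of $Q'$ by the placement stored for its cells. Each vertex moves by at most $g$. Hence $Q_j-Q_k\in5K_{jk}$ holds on all tree edges, and different groups keep distance at least $3\lambda g$. Now cut the plane into tiles of side $\lambda g$. This placement meets at most $4m$ tiles, and no tile is met by two groups.

We color the tiles met by stored placements with the names of the groups. By the perfect hash families of [14], we can construct $f(m)L^{O(1)}$ colorings among which any $4m$ tiles receive every possible assignment of colors. For each coloring, discard the stored placements that meet a tile of another group's color. Every selection of one remaining placement per group is then feasible. The conditions $Q_j-Q_k\in5K_{jk}$ between groups form a tree, so dynamic programming finds a selection that satisfies them, if one exists. For at least one coloring, the placement described above survives. □

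## 6. Further research

The function $f$ inherits its size from the general twin-width machinery. The sets of Lemma 9 are nested chains of a rather special form, and a direct algorithm for them might reach $2^{m^{O(1)}}L^{O(1)}$ time.

The proof of Lemma 8 uses that a large object contains a corner of the window. This fails for long and thin rectangles, which we have not treated. Our reduction to pixels also excludes walls that are not parallel to the squares. We would like to know whether Corollary 11 holds for arbitrary polygons.

Finally, Theorem 3 excludes approximation schemes when both ratios are unbounded, but its gap tends to 1 as $m$ grows. It leaves open whether MinSpread with radii always admits a constant-factor approximation in fixed-parameter time.
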